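\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sP}{\mathsf{p}}
\newcommand{\zo}{\mathsf{z}_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uncorrected Auto-Differentiation in Neural-ODE Training:\\ An Equivalence Theorem and Sharp Order Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

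\begin{document}
\maketitle

\begin{abstract}
When does a deep network trained by auto-differentiation approximate the trained neural ODE that it discretizes, and how accurately? We answer this for every stable choice of explicit discretization and layerwise learning rates. The trained outputs are accurate to $\cO(\eps)$ on all smooth problems if and only if three quantities are $\cO(\eps)$: the forward error, a quadrature error, and the \emph{square} of the $L^2$ error of the gradient. The bound holds for all training times when the neural ODE converges to a nondegenerate zero of the loss. Sharp order barriers follow. Explicit multistep networks train with order at most one at the standard learning rate. When each layer has its own weights, explicit Runge--Kutta networks train with order at most four, and all explicit networks with quasi-uniform nodes and learning rates with order at most five. By grading the nodes, we construct explicit networks that train with any prescribed order, using one learning rate and no correction.
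\end{abstract}

\section{Introduction}

Does a high-order discretization of a neural ODE remain of high order once it has been trained? A neural ODE \cite{CRBD} is implemented as a finite network, called an ODE-net, whose weights are updated by auto-differentiation. The reason to build this network from a high-order scheme is to reach a given accuracy with fewer layers. The saving is real only if the accuracy survives training.

Xu, Chen and Li \cite{XCL} gave a reason for doubt. For the Leapfrog, Midpoint, Ralston and Nystr\"om schemes, the auto-differentiation gradient oscillates from layer to layer and does not converge to the gradient of the neural ODE. They constructed second-order corrections for Leapfrog and for two-stage explicit Runge--Kutta (ERK) methods. Their theorems concern one gradient, evaluated at weights sampled from a smooth curve, and they study training numerically. After one uncorrected update the weights are no longer such samples, and the classical order of the scheme no longer applies. Three questions remain:
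\begin{itemize}
\item \emph{Which errors in the gradient reach the output of the trained network?}
\item \emph{What order do the standard schemes keep after training?}
\item \emph{Is a correction needed at all to train with high order?}
\end{itemize}

Our main result, Theorem~\ref{thm:main}, answers the first question for networks with arbitrary stable skip coefficients and layerwise learning rates. In terms of worst-case rates, it says that
\[
\text{training error}\ \asymp\ \text{forward error}+\text{quadrature error}+(\text{gradient error})^2 .
\]
The gradient error is measured in $L^2$ over the layers, after allowing for weights that the network ignores. The lower bound means that oscillations never average out on all problems. The upper bound means that a gradient of order $r/2$ suffices for training of order $r$.

The second question then reduces to short computations (Theorem~\ref{thm:barriers}). No choice of layerwise learning rates makes Leapfrog training converge to neural-ODE training. With a common learning rate, Ralston, Nystr\"om and the classical fourth-order Runge--Kutta method also fail. At the standard learning rate, every explicit linear multistep method (LMM) drops to order at most one. If each layer has its own weights, no ERK method exceeds order four, and no explicit method with quasi-uniform nodes and learning rates exceeds order five. The values one, four and five are attained.

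In spite of these barriers, the answer to the third question is no. Theorem~\ref{thm:construct} gives explicit ODE-nets with graded nodes whose uncorrected gradient has any prescribed order at every layer.

These questions belong to the comparison between discretize-then-optimize and optimize-then-discretize. Hager \cite{Hager} found the additional order conditions under which Runge--Kutta discretizations of coercive control problems converge with high order; see also \cite{BLV,SS16}. The oscillating Leapfrog adjoint appears in \cite{ST}, and multistep adjoints are studied in \cite{Sandu,BMWB,AHP}. Lang and Schmitt \cite{LS} obtain accurate gradients from implicit peer methods of orders three and four. They use special starting and end steps, and give up the triangular form in those steps. Our construction also uses special end steps, but stays explicit. For the training dynamics, Marion, Wu, Sander and Biau \cite{MWSB} prove convergence to a neural ODE for the Euler scheme, including long times under a Polyak--\L ojasiewicz condition. We know of no earlier criterion that is necessary and sufficient at every rate for general schemes.

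The upper bound uses the principle that functionals can converge twice as fast as states and adjoints \cite{PG}. Gibson and Reisinger \cite{GR} exploit a related effect for randomly initialized residual networks, by following projections of the error together with its square. Other borrowed ideas are credited where they are used.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the equivalence theorem and extends it to all training times. Section~\ref{sec:order} contains the barriers and the construction. Section~\ref{sec:examples} shows what the failing networks learn instead. The more technical proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural ODEs and general ODE-nets}

The neural ODE is
\begin{equation}\label{eq:ode}
\dot z=f(z,\theta(t)),\qquad z(0)=x\in\R^d,\qquad \theta:[0,1]\to\R^n .
\end{equation}
Finitely many training and test inputs are handled by stacking their states in $z$. Thus $z(1)$ determines the predictions on all of them.

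An \emph{ODE-net} with $N$ layers and weights $\Theta=(\theta_1,\dots,\theta_M)$ is
\begin{equation}\label{eq:net}
\sz_i=x+\sum_{j<i}a_{ij}f(\sz_j,\theta_{\pi(j)})\quad(1\le i\le N),\qquad
\zo=x+\sum_{j=1}^N b_jf(\sz_j,\theta_{\pi(j)}).
\end{equation}
The map $\pi$ assigns a weight to each layer. The net is \emph{untied} if $M=N$ and $\pi$ is the identity. Each weight $\theta_j$ has a node $t_j\in[0,1]$ and a learning rate $1/m_j$, where $m_j>0$ is called its mass. The real numbers $a_{ij},b_j,t_j,m_j$ do not depend on the problem being solved. We consider families of such nets.

\begin{assumption}\label{ass}
(a) Stability: there is $K$ such that every net of the family satisfies $|a_{ij}|,|b_j|\le Km_{\pi(j)}$ and $\sum_jm_j\le K$, and uses each weight at most $K$ times.
(b) Regularity: weight curves are smooth. The field $f$ and the losses $\ell:\R^d\to\R$ are smooth, and bounded together with each of their derivatives.
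\end{assumption}

This assumption is in force throughout. Unrolling an ERK method or a zero-stable explicit LMM with step $h=1/L$ gives \eqref{eq:net} with $N\asymp L$ and coefficients $\cO(h)$. Hence (a) holds for the standard choice $m_j=h$, which is the scaling of \cite{XCL}.

Boundedness in (b) can be arranged by a cutoff whenever the states and weights stay in a fixed ball. This applies to the $\tanh$ networks of \cite{XCL} over any fixed number of training steps. It also applies to all auxiliary problems below, and we cut them off without further comment.

A set of data $(x,f,\ell,\theta,\dots)$ is \emph{bounded} if the dimensions are fixed, and $x$ and the derivatives of each order are bounded uniformly over the set. Constants in $\cO(\cdot)$ are uniform over the family of nets and over each bounded set of data. ``For all data'' includes all dimensions $d$ and $n$.

\subsection{Training and its accuracy}

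Put $\cE(\theta)=\ell(z^\theta(1))$ and $E(\Theta)=\ell(\zo(\Theta))$. The $L^2$ gradient of $\cE$ is
\[
G(\theta)=\partial_\theta f(z,\theta)^\top p,\qquad -\dot p=\partial_zf(z,\theta)^\top p,\qquad p(1)=\nabla\ell(z(1)).
\]
On discrete weights we use $\ip UV=\sum_jm_jU_j\cdot V_j$, its norm $\|U\|$, and the norms $\|U\|_1=\sum_jm_j|U_j|$ and $\|U\|_\infty=\max_j|U_j|$. The gradient of $E$ in this inner product is
\[
\sG(\Theta)_j=m_j^{-1}\nabla_{\theta_j}E(\Theta).
\]
It is the output of auto-differentiation multiplied by the learning rates. We compare
\begin{equation}\label{eq:gd}
\theta^{k+1}=\theta^k-\eta_kG(\theta^k)\qquad\text{and}\qquad
\Theta^{k+1}=\Theta^k-\eta_k\sG(\Theta^k),\quad \Theta^0_j=\theta^0(t_j).
\end{equation}
Here $\eta_k\ge0$. The loss may change with $k$ within a bounded set, as it does with mini-batches.

\begin{definition}
Assign a number $\eps\in(0,1]$ to each net. The family \emph{trains with accuracy $\eps$} if, for all data and every $T$,
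\begin{equation}\label{eq:acc}
|\zo(\Theta^k)-z^{\theta^k}(1)|=\cO(\eps)\qquad\text{whenever }\eta_0+\dots+\eta_{k-1}\le T .
\end{equation}
The constant may depend on $T$. The family trains with \emph{order} $r$ if $\eps=N^{-r}$ is possible.
\end{definition}

The following estimates are proved in Appendix~\ref{app:apriori}.

\begin{proposition}\label{prop:apriori}
(a) Uniformly in $\Theta$,
\begin{gather*}
|DE[U]|\le C\|U\|_1,\qquad |D^2E[U,V]|\le C\min\{\|U\|\|V\|,\ \|U\|_1\|V\|_\infty\},\\
|D^3E[U,V,W]|\le C\|U\|\|V\|\|W\|_\infty .
\end{gather*}
In particular, $\|\sG\|_\infty\le C$, and $\sG$ is Lipschitz in each of the three norms.

(b) On bounded sets of data, $G(\theta)$ is bounded in every $C^s$ and $\|DG(\theta)\varphi\|_{C^s}\le C_s\|\varphi\|_{C^s}$. The iterates $\theta^k$ in \eqref{eq:acc} form a bounded set.
\end{proposition}

\subsection{Three sources of error}

For $\dot z=\theta$ and $\ell(z)=z$ we have $G\equiv1$, while $\sG=w$ with
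\[
w_j=m_j^{-1}\sum_{i:\ \pi(i)=j}b_i .
\]
The vector $w$ already shows the oscillations of \cite{XCL}. With $m_j=h$, it alternates between $0$ and $2$ for Leapfrog after the first layer, between $\frac14$ and $\frac34$ for Ralston, and between $0$ and $1$ for Midpoint.

A weight that is not updated does no harm if the output also ignores it. To allow for this, we select a set $\cL$ of \emph{live} weights in each net, with indicator $\chi$. For two curves, let $[\theta;\vartheta]$ be the vector equal to $\theta(t_j)$ for $j\in\cL$ and to $\vartheta(t_j)$ otherwise. Put $R\varphi=[\varphi;0]$. The forward, quadrature and gradient conditions require that, for all data,
\begin{align}
E([\theta;\vartheta])-\cE(\theta)&=\cO(\eps),\tag{F}\label{F}\\
\sum_{j\in\cL}m_j\varphi(t_j)-\int_0^1\varphi&=\cO(\eps),\tag{Q}\label{Q}\\
\|\sG([\theta;\vartheta])-RG(\theta)\|^2&=\cO(\eps).\tag{G}\label{G}
\end{align}
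None of them involves training. If all weights are live, \eqref{F} is the classical accuracy of the scheme, and \eqref{G} concerns the gradient error of \cite{XCL}, measured in mean square.

\section{An equivalence theorem for auto-differentiation}\label{sec:main}

\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The family trains with accuracy $\eps$.
\item[(b)] For all data, \eqref{eq:acc} holds for $k=1,2$, with $\eta_0=\eta_1=1$ and the same loss in both steps.
\item[(c)] There are live sets $\cL$ for which \eqref{F}, \eqref{Q} and \eqref{G} hold.
\end{enumerate}
If they hold, one can take $\cL=\{j:w_j>\frac12\}$. Then $\|w-\chi\|^2=\cO(\eps)$, and the iterates in \eqref{eq:acc} satisfy $\|\Theta^k-[\theta^k;\theta^0]\|^2=\cO(\eps)$.
\end{theorem}

Condition \eqref{G} and Lipschitz stability give only $\cO(\sqrt\eps)$ in \eqref{eq:acc}. To reach $\cO(\eps)$, we show that the error in the weights stays almost orthogonal to smooth curves. The first step uses the familiar fact that schemes of the form \eqref{eq:net} commute with linearization.

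\begin{lemma}\label{lem:diff}
Let $\bar\Theta=[\theta;\vartheta]$. Conditions \eqref{F} and \eqref{G} imply, respectively,
\[
\ip{\sG(\bar\Theta)}{R\varphi}=\int_0^1G(\theta)\cdot\varphi+\cO(\eps),\qquad
\|D\sG(\bar\Theta)R\varphi-R\,DG(\theta)\varphi\|^2=\cO(\eps).
\]
\end{lemma}

\begin{proof}
Add to \eqref{eq:ode} a weight $u$ and the equation $\dot\zeta=\partial_zf\,\zeta+\partial_\theta f\,u$, with $\zeta(0)=0$. Take the loss $\nabla\ell(z)\cdot\zeta$. The continuous objective is $D\cE(\theta)[u]$. Differentiating \eqref{eq:net} shows that the discrete objective is $DE(\Theta)[U]$. Apply \eqref{F}, and the $\theta$-component of \eqref{G}, to this problem with the curves $(\theta,\varphi)$ and $(\vartheta,0)$.
\end{proof}

\begin{lemma}\label{lem:key}
Assume (c) and fix a bounded set of data. There are $s$ and $C$ with the following property. Define
\[
|e|_*=\sup\{|\ip e{R\varphi}|:\ \varphi\text{ smooth},\ \|\varphi\|_{C^s}\le1\}.
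\]
For data in the set and arbitrary $\Theta$, put $e=\Theta-[\theta;\vartheta]$ and $\xi=\sG(\Theta)-RG(\theta)$. Then
\begin{equation}\label{eq:key}
\|\xi\|\le C(\sqrt\eps+\|e\|),\qquad
|\xi|_*+|E(\Theta)-\cE(\theta)|\le C(\eps+\|e\|^2+|e|_*).
\end{equation}
\end{lemma}

\begin{proof}
Write $\bar\Theta=[\theta;\vartheta]$. Let $\mathcal N(\varphi)$ be the supremum, over the nets and the given data, of
\[
\eps^{-1}|\ip{\sG(\bar\Theta)-RG(\theta)}{R\varphi}|+\eps^{-1/2}\|D\sG(\bar\Theta)R\varphi-R\,DG(\theta)\varphi\|.
\]
By Lemma~\ref{lem:diff} and \eqref{Q}, this seminorm is bounded on bounded sets of curves. Hence $\mathcal N(\varphi)\le C\|\varphi\|_{C^s}$ for some $s$. Indeed, otherwise there would be curves $\varphi_s$ with $\|\varphi_s\|_{C^s}\le1$ and $\mathcal N(\varphi_s)\ge s$, and these form a bounded set.

The first bound in \eqref{eq:key} follows from \eqref{G} and the Lipschitz property of $\sG$. For the second, let $\|\varphi\|_{C^s}\le1$. Apply Taylor's formula to $\Theta\mapsto DE(\Theta)[R\varphi]$ and use the symmetry of $D^2E$. For some intermediate point $\Theta'$,
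\[
\ip\xi{R\varphi}=\underbrace{\ip{\sG(\bar\Theta)-RG(\theta)}{R\varphi}}_{\text{Term I}}
+\underbrace{\ip e{D\sG(\bar\Theta)R\varphi}}_{\text{Term II}}
+\underbrace{\tfrac12D^3E(\Theta')[e,e,R\varphi]}_{\text{Term III}} .
\]
Term I is $\cO(\eps)$. Term II equals $\ip e{R\,DG(\theta)\varphi}+\cO(\sqrt\eps\|e\|)$, and this inner product is $\cO(|e|_*)$ by Proposition~\ref{prop:apriori}(b). Term III is $\cO(\|e\|^2)$ by Proposition~\ref{prop:apriori}(a). Finally,
\[
E(\Theta)=E(\bar\Theta)+\ip{RG(\theta)}e+\ip{\sG(\bar\Theta)-RG(\theta)}e+\cO(\|e\|^2).
\]
Conditions \eqref{F} and \eqref{G}, with $2\sqrt\eps\|e\|\le\eps+\|e\|^2$, complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(c) implies (a).} Apply Lemma~\ref{lem:key} to a bounded set containing the curves $\theta^k$, the training losses, and the coordinates of $z$ regarded as losses. Put $e_k=\Theta^k-[\theta^k;\theta^0]$. Then $e_0=0$ and $e_{k+1}=e_k-\eta_k(\sG(\Theta^k)-RG(\theta^k))$. Therefore
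\[
\|e_{k+1}\|\le(1+C\eta_k)\|e_k\|+C\eta_k\sqrt\eps,\qquad
|e_{k+1}|_*\le(1+C\eta_k)|e_k|_*+C\eta_k(\eps+\|e_k\|^2).
\]
Gronwall's inequality, applied to these in turn, gives
\begin{equation}\label{eq:ek}
\|e_k\|^2+|e_k|_*=\cO(\eps).
\end{equation}
The bound on $E-\cE$ in \eqref{eq:key}, applied to the coordinates of $z$, is then \eqref{eq:acc}.

Clearly (a) implies (b). Assume (b). We use the first training step to record $w$ in the weights, and the second to record a gradient. All quantities in (c) are bounded, so we may assume that $\eps$ is small.

\emph{The live set and \eqref{Q}.} For a smooth function $\psi$, consider $\dot a=\omega$ and $\dot y=\psi(\omega)v$, with zero initial state and loss $-a$. Start from the weights $(\omega,v)=(0,\varphi)$. One step leaves $v$ unchanged. It gives $\omega=1$ in the ODE and $\omega=w$ in the net. Comparing the outputs $y$ gives
\begin{equation}\label{eq:moment}
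\sum_jm_jw_j\psi(w_j)\varphi(t_j)=\psi(1)\int_0^1\varphi+\cO(\eps).
\end{equation}
Let $\cL=\{w_j>\frac12\}$, so that $|w_j-\chi_j|\le2|w_j(w_j-1)|$. The choice $\psi(w)=w(w-1)^2$, $\varphi=1$ yields $\|w-\chi\|^2=\cO(\eps)$.

Fix a smooth $\gamma:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. If $\gamma(w_j)\ne\chi_j$, then $|w_j-\chi_j|\ge\frac14$. These indices therefore have total mass $\cO(\eps)$. Taking $\psi(w)=\gamma(w)/w$ in \eqref{eq:moment} proves \eqref{Q}.

\emph{Conditions \eqref{F} and \eqref{G}.} Let $x,f,\ell,\theta,\vartheta$ be given. Introduce weights $(\omega,\alpha,\beta)$ and $(\omega',\alpha',\beta')$, both initialized at $(0,\theta,\vartheta)$, and a weight $u$ initialized at $0$. Put $\lambda=\gamma(\omega)\alpha+(1-\gamma(\omega))\beta$, and define $\lambda'$ likewise from the primed weights. Consider
\[
\dot a=\omega+\omega',\quad \dot z=f(z,\lambda+u),\quad \dot z'=f(z',\lambda'),\quad
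\dot\zeta=\partial_zf(z',\lambda')\zeta+\partial_\theta f(z',\lambda')u .
\]
The initial state is $(0,x,x,0)$, and the loss is $-(1-\gamma(a))a-\gamma(a)\ell(z)$.

Initially the output $a$ is zero, so the loss equals $-a$ locally. The first step sets $\omega=\omega'=w$ in the net and changes nothing else. Both $\lambda$ and $\lambda'$ become
\[
\Lambda_j=\gamma(w_j)\theta(t_j)+(1-\gamma(w_j))\vartheta(t_j).
\]
In the ODE they become $\theta$. Hence (b) with $k=1$ gives $E(\Lambda)=\cE(\theta)+\cO(\eps)$. Here $E$ and $\cE$, and below $\sG$ and $G$, refer to the given problem $(x,f,\ell)$.

The output $a$ now equals $2$ in the ODE. In the net it equals $2\|w\|^2=2+\cO(\eps)$, by \eqref{eq:moment}. So the loss equals $-\ell(z)$ locally. The second step leaves the primed weights unchanged. It sets $u=\sG(\Lambda)$ in the net and $u=G(\theta)$ in the ODE. After this step, the final value of $\nabla\ell(z')\cdot\zeta$ is $DE(\Lambda)[\sG(\Lambda)]$ in the net and $D\cE(\theta)[G(\theta)]$ in the ODE. Thus (b) with $k=2$ gives
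\[
\|\sG(\Lambda)\|^2=\int_0^1|G(\theta)|^2+\cO(\eps).
\]

Put $\bar\Theta=[\theta;\vartheta]$. Then $\|\Lambda-\bar\Theta\|_1=\cO(\eps)$, so Proposition~\ref{prop:apriori}(a) lets us replace $\Lambda$ by $\bar\Theta$ in both estimates. The first becomes \eqref{F}. For \eqref{G}, expand
\[
\|\sG(\bar\Theta)-RG(\theta)\|^2=\|\sG(\bar\Theta)\|^2-2\ip{\sG(\bar\Theta)}{RG(\theta)}+\|RG(\theta)\|^2 .
\]
Each of the three inner products on the right equals $\int|G(\theta)|^2+\cO(\eps)$. We have just shown this for the first. For the second it follows from \eqref{F} and Lemma~\ref{lem:diff}, and for the third from \eqref{Q}.
\end{proof}

\subsection{Training to convergence}

The constant in \eqref{eq:acc} may grow with $T$. The next theorem removes this growth under a hypothesis on the limit point of the continuous training alone. The weights may travel far from their initial values.

\begin{theorem}\label{thm:long}
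Suppose that the family trains with accuracy $\eps$. Let $\eta_k=\eta>0$ and $\ell(z)=\frac12|g(z)-y|^2$, where the components $g_a$ satisfy Assumption~\ref{ass}(b). Denote by $G_a$ the gradient of $\theta\mapsto g_a(z^\theta(1))$. Suppose that $\theta^k$ converges uniformly to a curve $\theta^\infty$ with $\cE(\theta^\infty)=0$, and that the eigenvalues of
\[
\Gamma_{ab}=\int_0^1G_a(\theta^\infty)\cdot G_b(\theta^\infty)
\]
lie in $(0,2/\eta)$. Then there is $C$ such that, for every net with $\eps$ small enough, $\Theta^k$ converges geometrically to a zero of $E$ and
\[
\sup_{k\ge0}|\zo(\Theta^k)-z^{\theta^k}(1)|\le C\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:long}. Since $z$ may include test inputs, the two models select the same interpolant of the training data, up to $\cO(\eps)$ on those inputs.

\subsection{A test on the coefficients}

For untied nets, the conditions can be checked on the matrix $A=(a_{ij})$. Its adjoint is $(A^*U)_j=m_j^{-1}\sum_im_ia_{ij}U_i$. Put $J\varphi(t)=\int_0^t\varphi$ and $J^*\varphi(t)=\int_t^1\varphi$, and identify functions with their samples at the nodes.

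\begin{proposition}\label{prop:test}
An untied family trains with accuracy $\eps$ if, for all smooth $\varphi$ and $\psi$,
\begin{align}
\Big|\ip1\varphi-\int_0^1\varphi\Big|+|\ip{w-1}\varphi|+|\ip\psi{A\varphi-J\varphi}|&=\cO(\eps),\label{eq:C1}\\
\|w-1\|^2+\|A\varphi-J\varphi\|^2+\|A^*\varphi-J^*\varphi\|^2&=\cO(\eps).\label{eq:C2}
\end{align}
Conversely, if an untied family trains with accuracy $\eps$, then \eqref{eq:C1} and \eqref{eq:C2} hold for the \emph{reduced nets}, obtained by deleting all layers with $w_j\le\frac12$.
\end{proposition}

The proof is in Appendix~\ref{app:test}. These conditions are approximate versions of Butcher's simplifying assumptions \cite{Butcher}. For training they are necessary as well as sufficient, so no further conditions indexed by trees appear at any order.

\section{Order barriers and ODE-nets of arbitrary order}\label{sec:order}

\subsection{Barriers for explicit ODE-nets}

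LMM nets below are untied, use a fixed explicit starting procedure, and output the state at step $L$. Leapfrog is $\sz_{l+2}=\sz_l+2hf(\sz_{l+1},\theta_{l+1})$, started with an Euler step.

\begin{theorem}\label{thm:barriers}
Suppose that a family trains with accuracy $\eps$. Then $\eps\ge cN^{-r}$ for large $N$, with $c>0$ and with $r$ as follows.
\begin{enumerate}
\item[(i)] For Leapfrog with any learning rates, $r=0$.
\item[(ii)] Consider a zero-stable explicit LMM of order at least two, with coprime characteristic polynomials $\rho$ and $\sigma$. For $m_j=h$, we have $r=0$ if $\rho$ has a root other than $1$ on the unit circle, and $r=1$ otherwise. For arbitrary learning rates, $r=3$.
\item[(iii)] For an ERK method with $m_j=\kappa h$, where $\kappa>0$ is fixed, $r=0$ unless all nonzero Butcher weights are equal. Here the Butcher weights of stages that share a parameter are first added. For an untied ERK method with any learning rates, $r=4$.
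\item[(iv)] For any untied family with $1/K\le Nm_j\le K$ and at most $K$ nodes in $[0,1/(KN)]$, $r=5$.
\end{enumerate}
The values $1$ in (ii), $4$ in (iii) and $5$ in (iv) are attained with a common learning rate.
\end{theorem}

Part (iv) assumes no structure of the coefficients beyond stability. It includes untied explicit general linear methods with constant steps and arbitrary fixed starting and finishing procedures.

\begin{proof}
Take $\cL=\{w_j>\frac12\}$. We use $\|w-\chi\|^2=\cO(\eps)$ and Proposition~\ref{prop:test}.

(i) Here $a_{ij}=0$ if $i-j$ is even, and $b_j=0$ if $L-j$ is even. All live layers have the same parity, so the reduced matrix $A$ vanishes. Then \eqref{eq:C2} with $\varphi=1$ gives $\|t\|^2=\cO(\eps)$. But \eqref{eq:C1} gives $\|t\|^2=\frac13+\cO(\eps)$.

(ii) Expand $\sigma(\zeta)/\rho(\zeta)=\sum_{k\ge1}\omega_k\zeta^{-k}$. Outside a fixed number of starting columns, $a_{ij}=h\omega_{i-j}$ and $b_j=h\omega_{L-j}$, where layers are indexed by their step. By partial fractions, $\omega_k$ equals $1+\sum_\mu c_\mu\zeta_\mu^k$ up to an exponentially decaying term. The $\zeta_\mu\neq1$ are the other roots of $\rho$ on the unit circle, and $c_\mu\ne0$.

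Let $m_j=h$. The total mass is $1+\cO(h)$, so \eqref{Q} shows that the complement of $\cL$ has mass $\cO(\eps+h)$. Hence $\|w-1\|^2=\cO(\eps+h)$ in the full net. Since $\|w-1\|^2\to\sum_\mu|c_\mu|^2$, we obtain $r=0$ if any $\zeta_\mu$ is present.

If none is present, order two gives $\sigma(\zeta)/\rho(\zeta)=(\zeta-1)^{-1}+\frac12+\cO(\zeta-1)$. Thus $\sum_k(\omega_k-1)=\frac12$, and some $\omega_k$ exceeds $1$. Then $\|w-\chi\|^2\ge h(\omega_k-1)^2$, which gives $r=1$. In this case $\|w-1\|_1=\cO(h)$. Comparison with Riemann sums shows that $A\varphi-J\varphi$ and $A^*\varphi-J^*\varphi$ are bounded, and are $\cO(h)$ outside the starting layers. So \eqref{eq:C1} and \eqref{eq:C2} hold with $\eps=h$, and order one is attained.

For arbitrary learning rates, let $j$ be the last layer with $b_j\ne0$. Then $|b_j|\asymp h$, $1-t_j\ge h$, and $|b_j|/K\le m_j\le K$. If $j\notin\cL$, then $\|w-\chi\|^2\ge b_j^2/m_j\ge ch^2$. If $j\in\cL$, it is the last layer of the reduced net. Then $(A^*1)_j=0$ and $\|A^*1-J^*1\|^2\ge ch^3$.

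(iii) For $m_j=\kappa h$, each summed Butcher weight, divided by $\kappa$, is a value of $w$ on a set whose mass is bounded below. Unless $\eps$ stays bounded below, each such value must be $0$ or $1$.

Now take an untied method, and suppose that $\eps=o(h^4)$ along a subsequence. By Cauchy--Schwarz, $\sum_{j\notin\cL}|b_j|\le\sqrt K\|w-\chi\|=o(h^2)$. For small $h$ the live layers are therefore exactly those with $b_j\ne0$, and they have $m_j\ge ch$. The reduced net comes from a fixed explicit tableau $(\hat a_{ij},\hat b_i,c_i)$.

Condition \eqref{eq:C1} with $\varphi=1$ and $\varphi=t$ gives $\sum_i\hat b_i=1$ and $\sum_i\hat b_ic_i=\frac12$. In every step, $A1-J1$ then equals $h(\sum_j\hat a_{ij}-c_i)$ at stage $i$. By \eqref{eq:C2} this vanishes. Consequently $At-Jt$ equals $h^2(\sum_j\hat a_{ij}c_j-c_i^2/2)$ at stage $i$, and this must vanish too. As the tableau is strictly triangular, induction gives $c_i=0$ for all $i$, a contradiction. This last step is the classical obstruction to explicit methods with positive weights; see \cite{Kraaijevanger}.

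For sharpness, take the classical fourth-order method with $m_j=b_j$. Then $w=1$, and \eqref{eq:C1} holds with $\eps=h^4$ by its classical order. It satisfies $\sum_j\hat a_{ij}=c_i$ and $\sum_i\hat b_i\hat a_{ij}=\hat b_j(1-c_j)$. Hence $A\varphi-J\varphi$ and $A^*\varphi-J^*\varphi$ are $\cO(h^2)$, and \eqref{eq:C2} holds. Splitting each middle stage into two copies with halved outgoing coefficients preserves these facts and makes every $m_j$ equal to $h/6$.

(iv) Suppose that $\eps=o(N^{-5})$ along a subsequence. Since $m_i\ge1/(KN)$, condition \eqref{eq:C2} with $\varphi=t$ gives, at every live layer $i$,
\[
\frac{t_i^2}2\le\frac{K^2}N\sum_{j\in\cL,\ j<i}t_j+o(N^{-2}).
\]
The number of live layers tends to infinity by \eqref{Q}. By induction, each of the first $\lfloor K\rfloor+1$ of them has $t_i=o(1/N)$. This contradicts the hypothesis. Sharpness is part of Theorem~\ref{thm:construct}.
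\end{proof}

\begin{remark}
For Leapfrog, \cite{XCL} constructs a matrix $\mathsf T$ with bounded $\infty$-norm such that $\|\mathsf T\sG-G(\theta)\|_\infty=\cO(h^2)$ at samples of a smooth curve $\theta$. Since $\sG$ is Lipschitz in $\|\cdot\|_\infty$, Gronwall's inequality shows that training with $\mathsf T\sG$ has order two. Part (i) shows that mixing the gradients of different layers is essential to this repair.
\end{remark}

\subsection{Arbitrary order without correction}

The proof of (iv) shows how to pass the barrier: a growing number of layers must accumulate near $t=0$. Logarithmically many are enough.

\begin{theorem}\label{thm:construct}
For every $r$ there is a stable untied family of unbounded depth, with $m_j=b_j=1/N$, that trains with order $r$. At $\Theta=(\theta(t_j))_j$, its uncorrected gradient satisfies
\[
\max_{1\le j\le N}\big|N\nabla_{\theta_j}E(\Theta)-G(\theta)(t_j)\big|=\cO(N^{-r}).
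\]
There is also a family with $m_j=b_j=1/N$ that satisfies the hypotheses of Theorem~\ref{thm:barriers}(iv) and trains with order five.
\end{theorem}

By Proposition~\ref{prop:test}, we need one strictly triangular matrix that approximates $J$ and whose transpose approximates $J^*$. A Galerkin matrix for piecewise polynomials has both approximation properties, but its diagonal blocks are implicit. We cancel each diagonal block by a product of two differences between neighboring polynomial fits. This product is small as soon as either of its arguments is smooth. The first and last blocks lack a neighbor, and there we use graded nodes. Appendix~\ref{app:construct} gives the construction and the proof.

\section{Examples}\label{sec:examples}

\subsection{An exactly solvable problem}

The failures in Theorem~\ref{thm:barriers} can persist after the training loss has reached zero. Take
\[
\dot z=(\theta,\ \theta^2,\ 2\theta z_1),\qquad z(0)=0,\qquad \ell(z)=\tfrac12(z_1-1)^2,\qquad\theta^0=0 .
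\]
The last two coordinates play the role of test predictions. For small $\eta$, the neural ODE converges to $\theta\equiv1$, with output $(1,1,1)$. For a net, $E=\frac12(\ip w\Theta-1)^2$, so $\Theta^k\to w/\|w\|^2$. Substitution into \eqref{eq:net} gives the following exact limits for any common learning rate. The last two Nystr\"om stages share a weight, as in \cite{XCL}.
\begin{center}
\begin{tabular}{lll}
\hline
Scheme & Repeating pattern of trained weights & Output\\
\hline
Leapfrog ($L$ even) & $(0,\ 1)$ & $(1,\ 1,\ 0)$\\
Midpoint & $(0,\ 1)$ & $(1,\ 1,\ 1-h)$\\
Ralston & $(2/5,\ 6/5)$ & $(1,\ 28/25,\ 1-13h/25)$\\
Nystr\"om & $(2/5,\ 6/5)$ & $(1,\ 28/25,\ 1-h/25)$\\
Classical fourth order & $(3/5,\ 6/5,\ 6/5,\ 3/5)$ & $(1,\ 27/25,\ 1-h/25)$\\
\hline
\end{tabular}
\end{center}
All five nets fit the training target. Only Midpoint approaches the predictions of the neural ODE, and it does so with order one.

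\subsection{What is trained instead}

Auto-differentiation returns the exact gradient of $E$ in all these cases. The failing nets follow the training of a larger neural ODE. For Leapfrog, it is the doubled system known from the stability theory of that scheme \cite{SS85}.

\begin{proposition}
Let $m_j=h$ and $\sum_k\eta_k\le T$. Initialize all weight curves below at $\theta^0$.
\begin{enumerate}
\item[(a)] The outputs of an untied ERK net agree up to $\cO(h)$ with those of gradient descent on $\dot z=\sum_i\hat b_if(z,\theta_i(t))$, $z(0)=x$.
\item[(b)] For even $L$, the outputs of Leapfrog agree up to $\cO(h)$ with those of gradient descent, with steps $2\eta_k$, on
\[
\dot u=f(v,\beta(t)),\qquad\dot v=f(u,\alpha(t)),\qquad u(0)=v(0)=x,
\]
where the output is $u(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both systems are neural ODEs, so their iterates form bounded sets. At each iterate we sample the weight, state and adjoint at the nodes. In (a), put $(\theta_i,z,\hat b_ip)$ on stage $i$. In (b), let $(p_u,p_v)$ be the adjoint of $(u,v)$. Put $(\alpha,u,2p_v)$ on the even layers and $(\beta,v,2p_u)$ on the odd layers.

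For these samples, the sums in \eqref{eq:net} and in the discrete adjoint equation \eqref{eq:adj} are Riemann sums for the integrated state and adjoint equations. The residuals are $\cO(h)$, apart from a bounded adjoint residual at the first Leapfrog layer. By \eqref{eq:gronwall}, the output error is $\cO(h)$, and $\sG$ is within $\cO(h)$ of the sampled update direction in $\|\cdot\|_1$. Both $\sG$ and $\zo$ are Lipschitz in this norm. Gronwall's inequality in $k$ completes the proof.
\end{proof}

For Midpoint, $\hat b=(0,1)$, so the system in (a) is the original neural ODE. Its training order is therefore exactly one. The lower bound follows from the example above, whose limit Midpoint reaches in one step when $\eta=1$.

\section{Conclusions}

For stable explicit ODE-nets, the accuracy of training is determined by the forward error, a quadrature error and the squared gradient error. Two training steps suffice to reveal any loss of accuracy. The criterion gives sharp barriers at orders one, four and five. It also leads to networks of every order for which auto-differentiation needs no correction.

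The lower bounds are worst-case statements over smooth problems. The upper bounds require smooth activations, smooth initial weights and prescribed nodes. Their constants are not uniform in stiffness, and we have not optimized the constants in Theorem~\ref{thm:construct}. Stiff problems, adaptive solvers and nonsmooth activations need further work.

\appendix

\section{A-priori estimates}\label{app:apriori}

Since $\sum_{j=1}^Nm_{\pi(j)}\le K^2$, the discrete Gronwall inequality gives, for $\delta_i\ge0$,
\begin{equation}\label{eq:gronwall}
|y_i|\le\delta_i+C\sum_{j<i}m_{\pi(j)}|y_j|\ \text{ for all }i
\quad\Longrightarrow\quad
|y_i|\le\delta_i+C'\sum_jm_{\pi(j)}\delta_j .
\end{equation}
The same holds with $j>i$ in place of $j<i$.

\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
(a) Differentiating \eqref{eq:net} and using \eqref{eq:gronwall} gives $|D\sz_i[U]|\le C\|U\|_1$. Put $\hat U_j=|U_j|+\|U\|_1$. Each of the three norms of $\hat U$ is at most a constant times the same norm of $U$. Differentiating twice more and using \eqref{eq:gronwall} each time gives
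\begin{align*}
|D^2\sz_i[U,V]|&\le C\ip{\hat U}{\hat V},\\
|D^3\sz_i[U,V,W]|&\le C\big(\|\hat U\hat V\hat W\|_1+\ip{\hat U}{\hat V}\|\hat W\|_1+\ip{\hat U}{\hat W}\|\hat V\|_1+\ip{\hat V}{\hat W}\|\hat U\|_1\big).
\end{align*}
The same bounds hold for $\zo$. The chain rule and H\"older's inequality give the bounds for $E$. The statements about $\sG$ follow by duality.

(b) The functions $z$, $p$ and $G(\theta)$ are bounded independently of $\theta$. For $s\ge1$, the differential equations bound $z$ and $p$ in $C^s$ in terms of $\|\theta\|_{C^{s-1}}$. The derivative $\theta^{(s)}$ enters the $s$-th derivative of $G(\theta)$ linearly. Hence
\begin{equation}\label{eq:tame}
\|G(\theta)\|_{C^s}\le C\big(s,\|\theta\|_{C^{s-1}}\big)\,(1+\|\theta\|_{C^s}).
\end{equation}
Induction on $s$, with Gronwall's inequality in $k$, bounds the iterates. The variations of $z$ and $p$ in a direction $\varphi$ solve linear equations with smooth coefficients and forcing linear in $\varphi$. This gives the bound for $DG(\theta)\varphi$.
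\end{proof}

\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

Let $r_k=g(z^{\theta^k}(1))-y$ and $\mathsf r_k=g(\zo(\Theta^k))-y$. Let $\sG_a$ be the discrete gradient for the loss $g_a$. The continuous update is $\theta^{k+1}=\theta^k-\eta\sum_ar_{k,a}G_a(\theta^k)$. Write $\theta^{k+\tau}=(1-\tau)\theta^k+\tau\theta^{k+1}$. Then
\[
r_{k+1}=(I-\eta\Gamma_k)r_k,\qquad
(\Gamma_k)_{ab}=\int_0^1\ip{G_a(\theta^{k+\tau})}{G_b(\theta^k)}_{L^2}\,d\tau .
\]
In the same way $\mathsf r_{k+1}=(I-\eta\tilde\Gamma_k)\mathsf r_k$, where $\tilde\Gamma_k$ is formed from the $\sG_a$ and the discrete inner product.

Choose $\varrho$ with $\|I-\eta\Gamma\|<\varrho<1$. Since $\Gamma_k\to\Gamma$, we have $|r_k|\le C\varrho^k$. The coefficients of the updates are thus summable, and \eqref{eq:tame} shows that all curves $\theta^{k+\tau}$ form a bounded set. Apply Lemma~\ref{lem:key} to these curves, with the losses $\ell$, $g_a$ and the coordinates of $z$.

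Put $e_k=\Theta^k-[\theta^k;\theta^0]$ and $d_k=\eps+\|e_k\|^2+|e_k|_*$. The proof of \eqref{eq:ek} gives $d_k\le C_k\eps$ for each fixed $k$. Write each discrete gradient in $\tilde\Gamma_k$ as $RG_a+\xi$ and expand the inner product. The term without $\xi$ is handled by \eqref{Q}. The cross terms are bounded by $C|\xi|_*$, and the last term by Cauchy--Schwarz. With \eqref{eq:key} this gives
\[
\|\tilde\Gamma_k-\Gamma_k\|\le C(d_k+d_{k+1}).
\]
Consequently there is $\delta\in(0,1]$ such that $\|I-\eta\tilde\Gamma_k\|\le\varrho$ whenever $k$ is large and $d_k,d_{k+1}\le\delta$.

Take $k_0$ large and $k_1\ge k_0$. Suppose that $D=\max_{k_0\le k\le k_1}d_k\le\delta$. The constants below do not depend on $k_0$ or $k_1$. The difference $\Delta_k=\mathsf r_k-r_k$ satisfies $|\Delta_{k_0}|\le Cd_{k_0}$ by \eqref{eq:key}, and
\[
\Delta_{k+1}=(I-\eta\tilde\Gamma_k)\Delta_k-\eta(\tilde\Gamma_k-\Gamma_k)r_k .
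\]
Thus $|\Delta_{k+1}|\le\varrho|\Delta_k|+C\varrho^kD$ for $k_0\le k<k_1$, and
\[
\sum_{k=k_0}^{k_1}|\Delta_k|\le C(d_{k_0}+\varrho^{k_0}D).
\]
Next, with $\xi_{k,a}=\sG_a(\Theta^k)-RG_a(\theta^k)$,
\[
e_{k_1+1}=e_{k_0}-\eta\sum_{k=k_0}^{k_1}\sum_a\big(r_{k,a}\xi_{k,a}+\Delta_{k,a}\sG_a(\Theta^k)\big).
\]
Here $\|\xi_{k,a}\|^2+|\xi_{k,a}|_*\le CD$, and $\sG_a$ is bounded. Estimate this sum in $\|\cdot\|$ and in $|\cdot|_*$. Since $D\le1$, we obtain
\[
d_{k_1+1}\le C_*(d_{k_0}+\varrho^{k_0}D)
\]
for a constant $C_*\ge1$.

Fix $k_0$ so large that $C_*\varrho^{k_0}\le\frac12$. Then take $\eps$ so small that $2C_*d_{k_0}\le\delta$. Induction on $k_1$ gives $d_k\le2C_*d_{k_0}=\cO(\eps)$ for all $k\ge k_0$. The output bound follows from \eqref{eq:key}. Also $|\mathsf r_{k+1}|\le\varrho|\mathsf r_k|$ for $k\ge k_0$. As the $\sG_a$ are bounded, $\Theta^k$ converges geometrically to a zero of $E$. \qed

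\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

\emph{Sufficiency.} We verify condition (c) of Theorem~\ref{thm:main} with all layers live. Condition \eqref{Q} is part of \eqref{eq:C1}. Sample $\theta$, $z$ and $p$ at the nodes, and put
\[
y=\sz-z,\qquad\Delta=f(\sz,\theta)-f(z,\theta),\qquad\tau=A\dot z-J\dot z .
\]
Then $y=A\Delta+\tau$, and \eqref{eq:gronwall} gives $\|y\|+\|\Delta\|=\cO(\sqrt\eps)$. By \eqref{eq:C1},
\[
\zo-z(1)=\sum_jm_jw_j\Delta_j+\cO(\eps)=\cO(\sqrt\eps).
\]
Hence $E-\cE=\ip{w\,p(1)}\Delta+\cO(\eps)$. Let $\psi=\partial_zf(z,\theta)^\top p$, so that $p=p(1)+J^*\psi$. By \eqref{eq:C2}, $\|w\,p(1)-p+A^*\psi\|=\cO(\sqrt\eps)$. Since $\Delta_j=\partial_zf\,y_j+\cO(|y_j|^2)$,
\[
E-\cE=\ip{p-A^*\psi}\Delta+\cO(\eps)=\ip\psi{y-A\Delta}+\cO(\eps)=\ip\psi\tau+\cO(\eps)=\cO(\eps).
\]
This is \eqref{F}.

Let $m_j\sP_j$ be the total derivative of $E$ with respect to the value of $f$ in layer $j$. The chain rule gives
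\begin{equation}\label{eq:adj}
\sG_j=\partial_\theta f(\sz_j,\theta_j)^\top\sP_j,\qquad
\sP=w\,\nabla\ell(\zo)+A^*\big(\partial_zf(\sz,\theta)^\top\sP\big).
\end{equation}
The entry $(j,i)$ of $A^*$ vanishes for $i\le j$ and is bounded by $Km_i$. Subtract $p=p(1)+J^*\psi$. The backward form of \eqref{eq:gronwall} applies to $\sP-p$ with
\[
\delta_j=C\big(|w_j-1|+|\zo-z(1)|+\|y\|_1\big)+|(A^*\psi-J^*\psi)_j| .
\]
Thus $\|\sP-p\|=\cO(\sqrt\eps)$, and \eqref{G} follows.

The same two uses of \eqref{eq:gronwall} give a uniform version. If $w=1$, and the quadrature error, $\|A\varphi-J\varphi\|_\infty$ and $\|A^*\varphi-J^*\varphi\|_\infty$ are all $\cO(\eps)$, then
\begin{equation}\label{eq:sup}
\|\sG-G(\theta)\|_\infty=\cO(\eps).
\end{equation}

\emph{Necessity.} By Theorem~\ref{thm:main}, condition (c) holds with $\cL=\{w_j>\frac12\}$. Apply it to the field $vf(z,\theta)$, with the additional weight $v=[1;0]$. This switches off the other layers. So the reduced nets satisfy (c) with all layers live.

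For these nets, \eqref{Q} is the first bound in \eqref{eq:C1}. The problem $\dot z=\theta$, $\ell=z$ gives both bounds on $w-1$. Next take $\dot z_1=\alpha$ and $\dot z_2=\beta z_1$, with zero initial state and loss $z_2$. At $(\alpha,\beta)=(\varphi,\psi)$,
\[
E=\ip{w\psi}{A\varphi},\quad\sG=(A^*(w\psi),\,wA\varphi),\qquad
\cE=\int_0^1\psi J\varphi,\quad G=(J^*\psi,\,J\varphi).
\]
Condition \eqref{G} and $\|w-1\|^2=\cO(\eps)$ give \eqref{eq:C2}. Finally,
\[
\ip\psi{A\varphi-J\varphi}=E-\ip w{\psi J\varphi}-\ip{(w-1)\psi}{A\varphi-J\varphi}=\cO(\eps)
\]
by \eqref{F} and the bounds already proved. \qed

\section{Proof of Theorem~\ref{thm:construct}}\label{app:construct}

Fix integers $r\ge2$ and $q\ge0$. The constants in this appendix may depend on $r$, but not on $q$.

\subsection{Graded nodes with equal weights}

The perturbation argument below is in the spirit of \cite{SZ}.

\begin{lemma}\label{lem:nodes}
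There are $\nu\le C(q+1)$ nodes $0=\tau_1<\dots<\tau_\nu=1$ with the following properties.
\begin{enumerate}
\item[(a)] The rule $\nu^{-1}\sum_i\varphi(\tau_i)$ integrates polynomials of degree at most $2r-2$ exactly.
\item[(b)] All gaps are at most $C/\nu$, and neighboring gaps have ratio at most $8$.
\item[(c)] The first $r$ and the last $r$ gaps are at most $C2^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the uniform grid with $\kappa(q+1)$ cells, where $\kappa$ is a large integer. Bisect the cell adjacent to $0$, and repeat until this has been done $q$ times. Do the same at $1$. Neighboring gaps now have ratio at most $2$. Let $\mu$ be the uniform probability measure on the resulting points. Each fixed moment of $\mu$ is within $\cO(1/\kappa)$ of the Lebesgue moment, uniformly in $q$.

Put $\Psi_c(\tau)=\tau+\tau(1-\tau)\sum_{k=1}^{2r-2}c_k\tau^{k-1}$, and consider the equations
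\[
\int\Psi_c^{\,i}\,d\mu=\frac1{i+1},\qquad 1\le i\le2r-2 .
\]
They are polynomial in $c$ and in finitely many moments of $\mu$. For Lebesgue measure, $c=0$ is a solution. The Jacobian there has entries $i\int_0^1\tau^{i-1}\tau^{k-1}\tau(1-\tau)\,d\tau$. It is a Gram matrix with rescaled rows, so it is invertible. For large $\kappa$, independent of $q$, the implicit function theorem gives a solution with $\frac12\le\Psi_c'\le2$. The images of the grid points under $\Psi_c$ have all three properties.
\end{proof}

\subsection{The network}

Divide $[0,1]$ into $L\ge3$ panels $I_l=[(l-1)h,lh]$, where $h=1/L$. Place $\nu$ layers in each panel, at a scaled copy of the nodes of Lemma~\ref{lem:nodes}. Order the layers by panel and then by node. Put $N=L\nu$ and $m_j=b_j=1/N$. Then $w=1$, and the quadrature error is $\cO(h^r)$.

Let $\ip\cdot\cdot_l$ be the inner product restricted to the layers of panel $l$. Let $\Pi_lU$ be the least-squares fit to $U$ on these layers by a polynomial of degree less than $r$, regarded as a function on $\R$. By Lemma~\ref{lem:nodes}(a),
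\begin{equation}\label{eq:fit}
\ip U\psi_l=\int_{I_l}(\Pi_lU)\,\psi\qquad\text{if }\deg\psi<r .
\end{equation}
Expansion in Legendre polynomials shows that, on $I_l$ and its neighbors, $|\Pi_lU|$ is at most $Ch^{-1}\ip{|U|}1_l$. Define
\[
J_l\varphi(t)=\int_{(l-1)h}^t\varphi,\qquad J_l^*\varphi(t)=\int_t^{lh}\varphi,\qquad
B_l(u,v)=\int_{I_l}u\,J_lv=\int_{I_l}v\,J_l^*u .
\]

On the first panel, let $S$ be variable-step Adams--Bashforth integration. That is, $(SV)_1=0$, and $(SV)_{i+1}-(SV)_i$ is the integral over $[t_i,t_{i+1}]$ of the polynomial that interpolates $V$ at the last $\min(i,r)$ nodes up to $t_i$. The matrix $S$ is strictly lower triangular. By Lemma~\ref{lem:nodes}(b), the Lagrange polynomials of each step are bounded on that step. Each node is used in at most $r$ steps, so the entries of $S$ are $\cO(1/N)$.

For smooth $\varphi$, the first $r-1$ steps have errors $\cO((2^{-q}h)^2)$ by Lemma~\ref{lem:nodes}(c). The remaining errors sum to $\cO(h^{r+1})$. Hence
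\begin{equation}\label{eq:start}
S\varphi-J_1\varphi=\cO(h^r+4^{-q}h^2)\qquad\text{at every node of the first panel.}
\end{equation}
On the last panel, define $S'$ in the same way, integrating backward from $1$. It is strictly upper triangular, and it satisfies the same bounds with $J_L^*$ in place of $J_1$.

We define $A$ through its bilinear form,
\begin{equation}\label{eq:A}
\ip U{AV}=\sum_{k<l}\ip U1_l\ip V1_k+\sum_{l=1}^LD_l(U,V),
\end{equation}
where
\begin{align*}
D_1(U,V)&=B_1(\Pi_2U,\Pi_1V)+\ip{U-\Pi_2U}{SV}_1,\\
D_l(U,V)&=B_l(\Pi_lU,\Pi_lV)-B_l(\Pi_lU-\Pi_{l+1}U,\ \Pi_lV-\Pi_{l-1}V)\qquad(1<l<L),\\
D_L(U,V)&=B_L(\Pi_LU,\Pi_{L-1}V)+\ip{S'U}{V-\Pi_{L-1}V}_L .
\end{align*}
When the middle line is expanded, $B_l(\Pi_lU,\Pi_lV)$ cancels. Every remaining term pairs entries $U_i$ with entries $V_j$ for which $j<i$. Thus $A$ is strictly lower triangular.

Write $\|U\|_{1,l}$ for the norm $\|U\|_1$ restricted to panel $l$ and its neighbors. The bounds on $\Pi_l$, $S$ and $S'$ give
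\begin{equation}\label{eq:Dbound}
|D_l(U,V)|\le C\|U\|_{1,l}\|V\|_{1,l}.
\end{equation}
Taking coordinate vectors in \eqref{eq:A} shows that $|a_{ij}|\le C/N$. So the family is stable.

\subsection{Accuracy}

Let $\varphi$ be a polynomial of degree at most $r-2$. All fits reproduce $\varphi$, and $\deg J_l\varphi<r$. By \eqref{eq:fit},
\begin{align*}
D_l(U,\varphi)&=\ip U{J_l\varphi}_l\qquad(l>1),\\
D_1(U,\varphi)&=\ip U{J_1\varphi}_1+\ip{U-\Pi_2U}{S\varphi-J_1\varphi}_1 .
\end{align*}
A smooth $\varphi$ differs from such a polynomial by $\cO(h^{r-1})$ on three consecutive panels. By \eqref{eq:Dbound}, and the corresponding bound for the right-hand sides, these identities then hold with error $\cO(h^r\|U\|_{1,l})$. Also $\sum_{k<l}\ip\varphi1_k=\int_0^{(l-1)h}\varphi+\cO(h^r)$. Summing over $l$ gives
\begin{equation}\label{eq:fwd}
\ip U{A\varphi-J\varphi}=\ip{U-\Pi_2U}{S\varphi-J_1\varphi}_1+\cO(h^r\|U\|_1).
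\end{equation}
With the polynomial in the first argument, we find instead
\begin{align*}
D_l(\varphi,V)&=\ip{J_l^*\varphi}V_l\qquad(l<L),\\
D_L(\varphi,V)&=\ip{J_L^*\varphi}V_L+\ip{S'\varphi-J_L^*\varphi}{V-\Pi_{L-1}V}_L .
\end{align*}
The same argument gives, for smooth $\varphi$,
\begin{equation}\label{eq:bwd}
\ip{A^*\varphi-J^*\varphi}V=\ip{S'\varphi-J_L^*\varphi}{V-\Pi_{L-1}V}_L+\cO(h^r\|V\|_1).
\end{equation}

Take coordinate vectors in \eqref{eq:fwd} and \eqref{eq:bwd}, and use \eqref{eq:start}. Both $A\varphi-J\varphi$ and $A^*\varphi-J^*\varphi$ are $\cO(h^r)$ outside the first two and last two panels. On those panels, whose mass is at most $4h$, they are $\cO(h^r+4^{-q}h^2)$. For smooth $\psi$ we have $\psi-\Pi_2\psi=\cO(h^r)$ on $I_1$. So \eqref{eq:fwd} also gives $\ip\psi{A\varphi-J\varphi}=\cO(h^r)$. By Proposition~\ref{prop:test}, the family trains with accuracy
\[
\eps=h^r+16^{-q}h^5 .
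\]

For $r=5$ and $q=0$, the number $\nu$ is fixed and $\eps\asymp N^{-5}$. This family satisfies the hypotheses of Theorem~\ref{thm:barriers}(iv).

For general $r$, take $q=r\lceil\log_2L\rceil$. Both defects are then $\cO(h^r)$ at every layer. So the training accuracy and the uniform gradient error \eqref{eq:sup} are $\cO(h^r)$. Since $h=\nu/N=\cO(N^{-1}\log N)$, the construction with $r+1$ in place of $r$ gives $\cO(N^{-r})$ for both. \qed

\end{document}
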